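# A Dichotomy for the Closure of Affine Sparsity Constraints with Finitely Many Column Types

Claude

*Autonomous unpublished manuscript*

An affine sparsity constraint (ASC) system imposes linear inequalities on the zero–nonzero pattern of a vector in a polyhedron. When some coefficients are negative, its solution set need not be closed. Han, Cui and Pang proved that the closure is defined by another ASC system with nonnegative coefficients, and left open how to construct that system effectively. We study how many rows such a description in the original variables must have. Suppose that the $n$ columns of the given system come from a fixed finite subset of $\mathbb Z^m$, and that every pattern occurs in the polyhedron. We show that: (a) an explicit formula gives the least number of rows of every instance up to a factor polynomial in $n$; (b) the worst case is $2^{\gamma n+O(\log n)}$ for a constant $\gamma$; and (c) if the unit vectors are among the allowed columns, then either a bounded number of aggregations of the given rows always describes the closure, or $\gamma\ge 1/m$. A finite test decides between the two alternatives. With an arbitrary polyhedron, the unit vectors and any one column type with a negative entry already yield compact sets that need exponentially many rows. With coefficients allowed to grow linearly in $n$, a single equation can need $2^n/(4n^{3/2})$ rows for all large $n$.

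*Key words:* affine sparsity constraints; closure; lower bounds; threshold number; aggregation

---

**1. Introduction.** For $x\in\mathbb R^n$, let $|x|_0\in\{0,1\}^n$ be its *pattern*, whose $j$th entry is $1$ exactly when $x_j\ne0$. This paper concerns the set

$$X_{\rm ASC}\triangleq\{x\in P\mid A\,|x|_0\le b\},\tag{1}$$

where $P\subseteq\mathbb R^n$ is a polyhedron, $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Dong, Ahn and Pang [4] introduced these systems to express logical conditions in variable selection; see also [3]. Such conditions call for negative coefficients, which can make $X_{\rm ASC}$ non-closed. Extending a result of [4] for $P=\mathbb R^n$, Han, Cui and Pang [7, Proposition 1] proved that there is always a representation

$$\mathrm{cl}(X_{\rm ASC})=\{x\in P\mid \widetilde A\,|x|_0\le\widetilde b\},\qquad \widetilde A\ge0.\tag{2}$$

Their big-M formulation [7, Corollary 1] takes a nonnegative matrix of this kind as its input. They point out that their argument does not provide an effective construction of $\widetilde A$.

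How far this can be improved depends first on the least number of rows in (2), which we denote by $\rho(X_{\rm ASC})$. Two cases indicate the range of behavior when $P=\mathbb R^n$.

- For a single inequality one row suffices, since every variable with a negative coefficient may be switched on by a small perturbation.
- Take $p$ disjoint copies of the hierarchical condition $|x_3|_0\le|x_1|_0+|x_2|_0$ that motivates [7], and allow at most $2p-1$ nonzeros in total. The closure then needs exactly $2^{p-1}$ rows (Example 1).

We locate the boundary between these behaviors for systems whose columns are drawn, with repetitions, from a fixed finite set. This is the situation when many variables fall into a few groups and the constraints involve only the number of selected variables in each group. The answer also bears on the observation in [7, Section 1] that the closure of an intersection can be much smaller than the intersection of the closures. We determine the column sets for which intersecting the closures of all *aggregated* constraints repairs this defect.

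The closest earlier lower bounds come from the study of linear descriptions of subsets of $\{0,1\}^n$. The least number of inequalities is the index of Jeroslow [8], also called the threshold number [1, 6]. Zuev and Trishin [10] showed that some down-closed set needs $\binom{n}{\lfloor n/2\rfloor}/n$ inequalities. Kaibel and Weltge [9] developed the method of hiding sets and obtained exponential bounds for many combinatorial problems. Our sets differ in that they start with a short linear description, so all of the growth is caused by taking the closure. We use the classical pairwise argument of these papers for our explicit examples. The general formula rests on a different argument, which counts the patterns that one valid inequality can cut off.

**1.1. Organization and contributions.** Call $P$ *full* if every vector in $\{0,1\}^n$ is the pattern of a point of $P$. Examples are $\mathbb R^n$, $\mathbb R^n_+$, $[0,1]^n$, and any polyhedron with the origin in its interior. Section 2 collects the background. The results are as follows.

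(A) In Section 3 we fix a set of $d$ integer column types and assume that $P$ is full. Theorem 1 determines $\rho$ for every instance up to a polynomial factor, and constructs a description of that size. Theorem 2 shows that the worst case is $2^{\gamma n+O(\log n)}$ with $0\le\gamma\le1-1/d$. The upper limit is attained for every $d$.

(B) In Section 4 we introduce a finitely checkable property of the column set, called roundability. For full $P$, it yields an explicit matrix $\widetilde A$ whose number of rows does not depend on $n$. If the column set contains the unit vectors and is not roundable, then $\gamma\ge1/m$ (Theorem 3). For $m=2$ this gap is sharp, and roundability means that every column with entries of both signs has an entry equal to $\pm1$.

(C) In Section 5 we allow arbitrary polyhedra. Among column sets that contain the unit vectors, only the nonnegative ones then avoid exponential growth. This holds even if $X_{\rm ASC}$ is required to be compact.

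(D) In Section 6 we let the coefficients grow. For full $P$ and large $n$, one equation with coefficients in $[2n,4n]$ can need $2^n/(4n^{3/2})$ rows. This is the order of the lower bound obtained in [10] for unrestricted down-closed sets.

All lower bounds concern representations of the form (2). They do not apply to formulations with auxiliary variables.

**2. Notations and Background.** We write $[n]\triangleq\{1,\dots,n\}$ and identify patterns with subsets of $[n]$. The unit vectors of $\mathbb R^m$ are $e^1,\dots,e^m$, and $\mathbf 1$ is a vector of ones. The operations $a^\pm\triangleq\max(\pm a,0)$ act componentwise. A vector is *mixed* if it has both a positive and a negative entry. We say that $y$ *dominates* $t$ if $y\ge t$. Logarithms are to base $2$.

Let $\widehat S$ be the set of vectors in $\{0,1\}^n$ that are dominated by the pattern of some point of $X_{\rm ASC}$. The following fact is contained in the proof of [7, Proposition 1].

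LEMMA 1. It holds that $\mathrm{cl}(X_{\rm ASC})=\{x\in P\mid |x|_0\in\widehat S\}$.

*Proof.* The right-hand set contains $X_{\rm ASC}$. It is closed, being the intersection of $P$ with a finite union of coordinate subspaces. Conversely, let $x\in P$ and $\widehat x\in X_{\rm ASC}$ satisfy $|x|_0\le|\widehat x|_0$. All but finitely many points of the segment $[x,\widehat x]$ have pattern $|\widehat x|_0$, and hence lie in $X_{\rm ASC}$. □

Suppose that $P$ is full. Then

$$\widehat S=\{z\in\{0,1\}^n\mid Ay\le b\text{ for some }y\in\{0,1\}^n\text{ with }y\ge z\},\tag{3}$$

and (2) holds exactly when $\widehat S=\{z\in\{0,1\}^n\mid\widetilde Az\le\widetilde b\}$. In particular, $\rho$ is the same for all full polyhedra. The sign requirement in (2) costs nothing in this case: if $\pi^\top z\le\pi_0$ is valid on $\widehat S$, then so is the stronger inequality $(\pi^+)^\top z\le\pi_0$.

The next lemma is the pairwise argument of [1, 8, 9, 10], stated for an arbitrary polyhedron $P$.

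LEMMA 2. Let $\mathcal H$ be a set of patterns of points in $P\setminus\mathrm{cl}(X_{\rm ASC})$. Suppose that for any distinct $z,z'\in\mathcal H$ there are patterns $u,u'$ of points in $\mathrm{cl}(X_{\rm ASC})$ with $u+u'\ge z+z'$. Then $\rho(X_{\rm ASC})\ge|\mathcal H|$.

*Proof.* Each element of $\mathcal H$ violates a row of (2). If $z$ and $z'$ violated the same row $(\pi,\pi_0)$, then $2\pi_0\ge\pi^\top(u+u')\ge\pi^\top(z+z')>2\pi_0$. □

EXAMPLE 1. Let $P=\mathbb R^{3p}$ and consider the system

$$|x_{i3}|_0\le|x_{i1}|_0+|x_{i2}|_0\quad(i\in[p]),\qquad\sum_{i,j}|x_{ij}|_0\le2p-1.$$

We claim that $\rho=2^{p-1}$. The smallest admissible block pattern that dominates $\zeta\in\{0,1\}^3$ has

$$\kappa(\zeta)\triangleq\max\{\zeta_1+\zeta_2+\zeta_3,\ 2\zeta_3\}=\left\lceil\tfrac13(2\zeta_1+2\zeta_2+4\zeta_3)\right\rceil$$

ones. Thus $\widehat S$ is defined by $\sum_i\kappa(z_i)\le2p-1$. Use the first expression in $p-1$ blocks. In the last block use the second expression, where the ceiling can be dropped because all other terms are integers. Expanding the maxima gives $2^{p-1}$ rows.

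For the lower bound, let $\mathcal H$ consist of the patterns in which every block is $(0,0,1)$ or $(1,1,0)$, with an even number of the first kind. These $2^{p-1}$ patterns have $\sum_i\kappa(z_i)=2p$. Any two of them differ in at least two blocks. Replace two such blocks by $(1,0,1),(0,1,0)$ in one pattern and by $(0,1,0),(1,0,1)$ in the other. The sum of the two patterns is unchanged, and both now lie in $\widehat S$. Lemma 2 proves the claim. □

**3. The Number of Rows up to a Polynomial Factor.** Throughout Sections 3 and 4, $P$ is full. Fix a nonempty set $\mathcal A=\{a^1,\dots,a^d\}\subset\mathbb Z^m$. A *system over* $\mathcal A$ is a system (1) whose columns all belong to $\mathcal A$. Let $\bar A\triangleq[a^1\cdots a^d]$, let $\Delta\ge1$ be an integer bounding the absolute values of its minors, and put $K\triangleq d\Delta$.

For a given system, let $G_\tau\subseteq[n]$ index the columns equal to $a^\tau$, and let $N_\tau\triangleq|G_\tau|\ge0$. The *count vector* $t(z)\in\mathbb Z^d_+$ of a pattern $z$ has entries $t_\tau(z)\triangleq\sum_{j\in G_\tau}z_j$. Define

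$$Y\triangleq\{y\in\mathbb Z^d\mid 0\le y\le N,\ \bar Ay\le b\}.$$

An integer vector $t$ with $0\le t\le N$ is *forbidden* if no element of $Y$ dominates it. By (3), $z\notin\widehat S$ exactly when $t(z)$ is forbidden.

DEFINITION 1. Let $t$ be forbidden and $I\subseteq[d]$. Put

$$Y(t,I)\triangleq\{y\in Y\mid y_\tau\ge t_\tau\text{ for all }\tau\notin I\}.$$

The set $I$ is *separable at* $t$ if no point of $\mathrm{conv}\,Y(t,I)$ dominates $t$. □

Subsets of separable sets are separable. Every set with at most one element is separable, because a convex combination cannot exceed all of its terms in a given coordinate. We may therefore define

$$\Phi(A,b)\triangleq\max_{t\text{ forbidden}}\ \ \min_{I\text{ separable at }t}\ \ \prod_{\tau\notin I}\binom{N_\tau}{t_\tau},\tag{4}$$

with the value $0$ if no vector is forbidden. The product counts the ways to specify a pattern outside the groups in $I$.

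We first show that a failure of separability can be certified by displacements of bounded size. The proof uses the cone decomposition of Cook, Gerards, Schrijver and Tardos [2].

LEMMA 3. A set $I$ is not separable at a forbidden vector $t$ if and only if there is a set $V\subseteq\{-K,\dots,K\}^d$ of vectors vanishing outside $I$ such that:

(i) $\mathrm{conv}\,V$ contains a nonnegative vector;

(ii) for every $v\in V$, some element of $Y$ dominates $t+v$.

*Proof.* "If". The elements of $Y$ given by (ii) belong to $Y(t,I)$. Combining them with the weights given by (i) yields a vector that dominates $t$.

"Only if". Let $y^*\in\mathrm{conv}\,Y(t,I)$ dominate $t$. Among the representations $y^*=\sum_y\mu_y\,y$ as a convex combination of the finite set $Y(t,I)$, choose one that minimizes $\sum_y\mu_y\|y\|_2^2$. We claim that any two points $y,y'$ of positive weight satisfy $\|y'-y\|_\infty\le K$.

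Suppose instead that $h\triangleq y'-y$ has $|h_\tau|>K$ for some $\tau$. Let $\mathcal R$ consist of the rows of $\bar A$ and of the $d\times d$ identity matrix. Let $C$ be the cone of all $g\in\mathbb R^d$ such that, for each $r\in\mathcal R$, the number $rg$ is zero or has the same sign as $rh$. This cone is pointed. By Cramer's rule, it is generated by integer vectors of $\infty$-norm at most $\Delta$.

By Carathéodory's theorem, $h$ is a nonnegative combination of at most $d$ generators. One term $\nu g$ of this combination satisfies $\nu|g_\tau|>\Delta$, so $\nu>1$ and $g_\tau\ne0$. It follows that $g$ and $h-g$ both lie in $C$, and that $g^\top(h-g)>0$. For each $r\in\mathcal R$, the numbers $r(y+g)$ and $r(y'-g)$ then lie between $ry$ and $ry'$. Hence $y+g$ and $y'-g$ belong to $Y(t,I)$. Moreover,

$$\|y+g\|_2^2+\|y'-g\|_2^2=\|y\|_2^2+\|y'\|_2^2-2g^\top(h-g).$$

Moving equal weights from $y$ and $y'$ to these two points contradicts minimality. The claim follows.

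For each $y$ of positive weight, define $v$ by $v_\tau\triangleq y_\tau-\lfloor y^*_\tau\rfloor$ for $\tau\in I$ and $v_\tau\triangleq0$ otherwise. Let $V$ be the set of these vectors. The integer $\lfloor y_\tau^*\rfloor$ lies between the least and the greatest $\tau$th coordinate in the combination, so $|v_\tau|\le K$. The weighted average of the vectors $v$ is nonnegative, which gives (i). Finally, $t\le\lfloor y^*\rfloor$ and $y\in Y(t,I)$ imply $t+v\le y$, which gives (ii). □

THEOREM 1. Every system over $\mathcal A$ with a full polyhedron satisfies

$$(n+1)^{-2d^2\Delta}\,\Phi(A,b)\ \le\ \rho(X_{\rm ASC})\ \le\ (n+1)^d\,\Phi(A,b).$$

*Proof.* If no vector is forbidden, all three quantities are zero. Assume otherwise.

*Upper bound.* Fix a forbidden $t$ and a set $I$ attaining the minimum in (4). There are $w\in\mathbb R^d_+$, vanishing outside $I$, and $w_0\in\mathbb R$ such that

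$$w^\top t>w_0\qquad\text{and}\qquad w^\top y\le w_0\quad\text{for all }y\in Y(t,I).$$

Indeed, if $Y(t,I)$ is empty, take $w=0$ and $w_0=-1$. Otherwise, the projection of $\mathrm{conv}\,Y(t,I)$ onto $\mathbb R^I$ is disjoint from $t_I+\mathbb R^I_+$, and we separate the two sets strictly.

Put $M\triangleq w^\top N-w_0>0$. For each set $Z\subseteq\bigcup_{\tau\notin I}G_\tau$ with $|Z\cap G_\tau|=t_\tau$ for all $\tau\notin I$, form the row

$$w^\top t(z)+M\sum_{j\in Z}z_j\le w_0+M|Z|.\tag{5}$$

Every $z\in\widehat S$ satisfies (5). If $z_j=0$ for some $j\in Z$, this follows from the choice of $M$. Otherwise, any $y\in Y$ dominating $t(z)$ belongs to $Y(t,I)$, so $w^\top t(z)\le w^\top y\le w_0$. On the other hand, every pattern with count vector $t$ violates one of the rows (5). We have used at most $\Phi(A,b)$ rows for $t$, and there are at most $(n+1)^d$ forbidden vectors.

*Lower bound.* Let $t$ attain the maximum in (4). There are $W\triangleq\prod_\tau\binom{N_\tau}{t_\tau}$ patterns with count vector $t$, and each violates some row of (2). Fix a row $\pi^\top z\le\pi_0$. We bound the number of these patterns that violate it.

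Choose $T_\tau\subseteq G_\tau$ to consist of $t_\tau$ indices with the largest coefficients $\pi_j$, breaking ties arbitrarily. Let $z$ have count vector $t$ and support $Z$. Call $\tau$ *loose* for $z$ if

$$|T_\tau\setminus Z|=|(Z\cap G_\tau)\setminus T_\tau|\ge K.$$

Let $I$ be the set of loose indices. We claim that if $z$ violates the row, then $I$ is separable at $t$.

Suppose that $I$ is not separable, and take $V$ from Lemma 3. For $\tau\in I$, put $\theta_\tau\triangleq\min_{j\in T_\tau}\pi_j\ge0$. Given $v\in V$, modify $z$ in each group $G_\tau$ with $\tau\in I$ as follows.

- If $v_\tau\ge0$, add $v_\tau$ indices from $T_\tau\setminus Z$. Their coefficients are at least $\theta_\tau$.
- If $v_\tau<0$, delete $|v_\tau|$ indices from $(Z\cap G_\tau)\setminus T_\tau$. Their coefficients are at most $\theta_\tau$.

The resulting pattern $z^v$ has count vector $t+v$, so it belongs to $\widehat S$ by (ii). Therefore

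$$\pi_0\ge\pi^\top z^v\ge\pi^\top z+\sum_{\tau\in I}\theta_\tau v_\tau.$$

Averaging with the weights from (i) gives $\pi_0\ge\pi^\top z$. This proves the claim.

If $\tau$ is not loose, then $Z\cap G_\tau$ differs from $T_\tau$ in at most $2K-2$ indices. This leaves at most $(n+1)^{2K-2}$ possibilities for $Z\cap G_\tau$. The number of patterns with count vector $t$ that violate the row is thus at most

$$\sum_{I\text{ separable at }t}(n+1)^{(2K-2)d}\prod_{\tau\in I}\binom{N_\tau}{t_\tau}\ \le\ 2^d(n+1)^{(2K-2)d}\,\frac{W}{\Phi(A,b)}\ \le\ (n+1)^{2Kd}\,\frac{W}{\Phi(A,b)}.$$

Since all $W$ patterns must be cut off and $K=d\Delta$, the lower bound follows. □

REMARK 1. For fixed $\mathcal A$, the set $Y$ can be listed in polynomial time, and separability can be tested by linear programming. Hence $\Phi(A,b)$ is computable in polynomial time. The rows (5) give a representation (2) in time polynomial in the input size and in the size of a smallest representation. □

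Let $\rho_{\mathcal A}(n)$ be the largest value of $\rho$ among systems over $\mathcal A$ with at most $n$ variables and a full polyhedron. The next result excludes growth strictly between polynomial and exponential. We use the following theorem of Ginsburg and Spanier [5]. Every subset of $\mathbb Z_+^k$ that is first-order definable in $(\mathbb Z,+,\le)$ is a finite union of sets of the form

$$L=\{p^0+k_1p^1+\dots+k_rp^r\mid k_1,\dots,k_r\in\mathbb Z_+\},\qquad p^0,\dots,p^r\in\mathbb Z^k_+.\tag{6}$$

THEOREM 2. For every set $\mathcal A\subset\mathbb Z^m$ with $d\ge1$ elements, there is a constant $\gamma(\mathcal A)\in[0,1-1/d]$ such that

$$\log\rho_{\mathcal A}(n)=\gamma(\mathcal A)\,n+O(\log n),$$

where the implied constant depends only on $\mathcal A$.

*Proof.* Let $\mathcal K$ be a family of subsets of $[d]$ that contains all singletons. Let $\Sigma_{\mathcal K}$ be the set of $(t,s)\in\mathbb Z_+^{2d}$ with the following property: for $N=t+s$ and some $b\in\mathbb Z^m$, the vector $t$ is forbidden and its family of separable sets is $\mathcal K$. Lemma 3 involves only finitely many candidate sets $V$, and its condition (i) does not depend on $(t,s,b)$. Hence $\Sigma_{\mathcal K}$ is definable in $(\mathbb Z,+,\le)$, and is a finite union of sets (6).

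For $\xi,\eta\ge0$ and with $0\log0=0$, define

$$H(\xi,\eta)\triangleq(\xi+\eta)\log(\xi+\eta)-\xi\log\xi-\eta\log\eta,\qquad F_{\mathcal K}(t,s)\triangleq\min_{I\in\mathcal K}\sum_{\tau\notin I}H(t_\tau,s_\tau).$$

For nonnegative integers with $\xi+\eta\le n$, we have $\log\binom{\xi+\eta}{\xi}=H(\xi,\eta)+O(\log n)$. Theorem 1 therefore gives

$$\log\rho_{\mathcal A}(n)=\max_{\mathcal K}\ \max\{F_{\mathcal K}(u)\mid u\in\Sigma_{\mathcal K},\ \|u\|_1\le n\}+O(\log n).$$

The function $F_{\mathcal K}$ is continuous and positively homogeneous. On nonnegative vectors of norm at most $n$, a bounded change of the argument changes its value by $O(\log n)$.

For one of the sets $L$ that make up $\Sigma_{\mathcal K}$, put

$$\gamma_L\triangleq\max\{F_{\mathcal K}(u)\mid u\in\mathrm{cone}(p^1,\dots,p^r),\ \|u\|_1\le1\}.$$

Then $\max\{F_{\mathcal K}(u)\mid u\in L,\ \|u\|_1\le n\}=\gamma_Ln+O(\log n)$ for large $n$. For the upper estimate, subtract $p^0$ from $u$. For the lower estimate, multiply a maximizer by $n-\|p^0\|_1$, round its cone coefficients down, and add $p^0$.

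Let $\gamma(\mathcal A)$ be the largest of the finitely many numbers $\gamma_L$. Since $H(\xi,\eta)\le\xi+\eta$ and $\mathcal K$ contains all singletons, $F_{\mathcal K}(u)\le(1-1/d)\|u\|_1$. Hence $\gamma(\mathcal A)\le1-1/d$. □

EXAMPLE 2. The value $1-1/d$ is attained by a single equation, written as two inequalities. Let $\alpha_1,\dots,\alpha_d\ge2$ be pairwise coprime integers and let $a^\tau=(\alpha_\tau,-\alpha_\tau)$. Take $N=2h\mathbf 1$, $t=h\mathbf 1$, and the equation $\alpha^\top y=\alpha^\top t+1$. Then $t$ is forbidden.

For $\sigma\ne\tau$, the line $\alpha_\sigma v_\sigma+\alpha_\tau v_\tau=1$ contains a nonnegative point, and that point lies between two integer points of the line. For large $h$, adding these integer points to the coordinates $\sigma,\tau$ of $t$ gives elements of $Y(t,\{\sigma,\tau\})$. So no pair is separable, and $\Phi\ge\binom{2h}{h}^{d-1}$ with $n=2hd$. Thus $\gamma(\mathcal A)=1-1/d$. □

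**4. The Dichotomy.** For $\lambda\in\mathbb R^m_+$, define the aggregated set

$$X_\lambda\triangleq\{x\in P\mid\lambda^\top A|x|_0\le\lambda^\top b\}\supseteq X_{\rm ASC}.$$

Lemma 1 and (3) do not use the integrality of the data. Applied to this single row, they give

$$\mathrm{cl}(X_\lambda)=\{x\in P\mid(\lambda^\top A)^+|x|_0\le\lambda^\top b+(\lambda^\top A)^-\mathbf 1\}.\tag{7}$$

The following property determines when these rows suffice.

DEFINITION 2. The set $\mathcal A$ is *roundable* if the following holds for every matrix $B$ whose $k$ columns are linearly independent mixed elements of $\mathcal A$, and every $c\in\mathbb Z^m$: if $By\le c$ has a solution in $[0,1]^k$, then it has a solution in $\{0,1\}^k$. □

This is a finite test, because each $c_i$ can be restricted to the range of $(By)_i$ on the cube. It places no condition on the columns that are not mixed. It is passed, for instance, when the mixed columns form a totally unimodular matrix.

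LEMMA 4. If $\mathcal A$ is roundable, then the implication in Definition 2 holds for every matrix with columns in $\mathcal A$, repetitions allowed.

*Proof.* Given a fractional solution, set the variables of nonnegative columns to $0$ and those of the remaining nonpositive columns to $1$. This preserves feasibility. Choose a vertex of the feasible polytope in the other variables. The columns of its fractional coordinates are linearly independent, since a dependence would allow a feasible perturbation in both directions. Fix the integral coordinates and apply Definition 2. □

The case $q=0$ of the next result corresponds to the column-wise uni-sign condition in [4].

PROPOSITION 1. Let $\mathcal A$ be roundable with $q$ mixed elements. There is a set $\Lambda\subset\mathbb Z_+^m$, depending only on $\mathcal A$, with $|\Lambda|\le\binom{q+m}{m-1}$, such that every system over $\mathcal A$ with a full polyhedron satisfies

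$$\mathrm{cl}(X_{\rm ASC})=\bigcap_{\lambda\in\Lambda}\mathrm{cl}(X_\lambda).$$

*Proof.* Let $z\in\{0,1\}^n$. Apply Lemma 4 to the columns with $z_j=0$ and the right-hand side $b-Az$. Together with (3), it shows that $z\in\widehat S$ if and only if $Ay\le b$ has a real solution with $z\le y\le\mathbf 1$. By Farkas' lemma, this holds if and only if, for all $\lambda\ge0$,

$$\psi_z(\lambda)\triangleq\min_{z\le y\le\mathbf 1}\lambda^\top(Ay-b)=(\lambda^\top A)^+z-(\lambda^\top A)^-\mathbf 1-\lambda^\top b\le0.$$

The $q$ hyperplanes $\lambda^\top a=0$, with $a\in\mathcal A$ mixed, divide $\mathbb R^m_+$ into pointed cones. Every $\psi_z$ is linear on each cone. It is therefore enough to let $\Lambda$ contain one integer generator of each extreme ray of these cones. Each such ray is determined by $m-1$ hyperplanes chosen from these $q$ and the $m$ coordinate hyperplanes. The result now follows from Lemma 1 and (7). □

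PROPOSITION 2. If $\mathcal A$ contains $e^1,\dots,e^m$ and is not roundable, then $\gamma(\mathcal A)\ge1/m$.

*Proof.* Let $B$ and $c$ violate Definition 2, and let $\bar y\in[0,1]^k$ satisfy $B\bar y\le c$. Write $\bar y=\sum_\ell\mu_\ell y^\ell$ as a convex combination of binary vectors. Choose an integer $h\ge\max_\ell\|c-By^\ell\|_\infty$.

Form the system that uses each column of $B$ once and each unit vector $2h$ times, with $b=c+h\mathbf 1$. These types are distinct because the columns of $B$ are mixed. We omit the coordinates of unused types.

The count vector $t=(0,h\mathbf 1)$ is forbidden, since an element of $Y$ dominating it would give a binary solution of $By\le c$. Let $U$ be the set of the $m$ unit types. The points $(y^\ell,\ h\mathbf 1+c-By^\ell)$ belong to $Y(t,U)$, and their combination with weights $\mu_\ell$ is

$$(\bar y,\ h\mathbf 1+c-B\bar y)\ge t.$$

Thus $U$ is not separable, and every separable set omits a unit type. It follows that $\Phi\ge\binom{2h}{h}$, while $n=k+2mh$. Letting $h\to\infty$ in Theorem 1 gives the claim. □

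Combining the two propositions gives the main result.

THEOREM 3. Let $\mathcal A\subset\mathbb Z^m$ be a finite set containing $e^1,\dots,e^m$. For systems over $\mathcal A$ with full polyhedra, the following statements are equivalent:

(a) $\mathcal A$ is roundable;

(b) $\mathrm{cl}(X_{\rm ASC})=\bigcap_{\lambda\ge0}\mathrm{cl}(X_\lambda)$ for every system;

(c) $\rho_{\mathcal A}(n)$ is bounded;

(d) $\gamma(\mathcal A)<1/m$.

*Proof.* Proposition 1 shows that (a) implies (b) and (c). If (c) holds, then $\gamma(\mathcal A)=0$, which gives (d). Proposition 2 shows that (d) implies (a).

Finally, suppose that $B$ and $c$ violate Definition 2, and take $(A,b)=(B,c)$. Then $X_{\rm ASC}$ is empty. Each aggregated inequality has a solution in the cube, and hence a binary solution. So every $\mathrm{cl}(X_\lambda)$ contains the origin, and (b) fails. □

For two rows the criterion can be read off the columns one at a time.

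COROLLARY 1. Let $\mathcal A\subset\mathbb Z^2$ be a finite set that contains $e^1,e^2$ and has $q$ mixed elements. If each mixed element has an entry equal to $\pm1$, then $\rho_{\mathcal A}(n)\le q+2$. Otherwise, $\rho_{\mathcal A}(n)\ge2^{n/2-O(\log n)}$.

*Proof.* By Propositions 1 and 2, it suffices to show that the stated condition is equivalent to roundability. Up to the order of its entries, a mixed column is $(\alpha,-\beta)$ with $\alpha,\beta\ge1$. If $\alpha,\beta\ge2$, then the system $\alpha y\le\alpha-1$, $-\beta y\le-1$ is solved by $1/2$, but not by $0$ or $1$.

Conversely, assume the condition. For $k=1$, the solution set is $[-c_2/\beta,\ c_1/\alpha]\cap[0,1]$, which has an integer endpoint when it is nonempty. For $k=2$, move a solution in the direction $-B^{-1}\mathbf 1$ until it meets the boundary of the square. This preserves feasibility and reduces the problem to $k=1$. □

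The next two examples show that the exponent $1/2$ cannot be raised, and that the assumption on unit vectors cannot be dropped from Theorem 3.

EXAMPLE 3. Let $a^1=e^1$, $a^2=e^2$ and $a^3=(2,-2)$. The rows are $y_1+2y_3\le b_1$ and $y_2-2y_3\le b_2$. Let $t$ be forbidden, and suppose that $y^*\in\mathrm{conv}\,Y(t,\{1,3\})$ dominates $t$. Then $(t_1,t_2,\lfloor y_3^*\rfloor)$ satisfies the first row. It also satisfies the second, because some $y\in Y(t,\{1,3\})$ has $y_3\le\lfloor y^*_3\rfloor$. This is an element of $Y$ dominating $t$, a contradiction.

Hence $\{1,3\}$ is always separable. The same argument with $\lceil y_3^*\rceil$ applies to $\{2,3\}$. Thus $\Phi\le2^{\min(N_1,N_2)}$, and Corollary 1 gives $\gamma(\mathcal A)=1/2$. □

EXAMPLE 4. Let $a^1=(1,-1)$, $a^2=(-1,1)$ and $a^3=(4,-4)$. A system over these columns confines $y_1-y_2+4y_3$ to an interval with integer endpoints. We show that $\rho_{\mathcal A}(n)$ is polynomially bounded but not bounded.

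Let $t$ be forbidden. If $N_1-t_1\ge3$ or $N_2-t_2\ge3$, then on the integer points of the box $[t,N]$ this linear form takes every integer value between its extremes. The box then contains no real solution either, so $\{1,2,3\}$ is separable. Otherwise, $I=\{3\}$ gives a product of at most $(n+1)^4$ in (4). Hence $\gamma(\mathcal A)=0$.

Now take $N=(h,h,1)$ with $h\ge2$, and the equation $y_1-y_2+4y_3=2$. Then $(h,h-2,0)$ and $(h-2,h,1)$ lie in $Y$, while $(h-1,h-1,0)$ is forbidden. For $i\in[h]$, let $z^i$ be the pattern $G_1\cup G_2$ with the $i$th index of each group removed. For $i\ne j$, the sum $z^i+z^j$ is also the sum of two patterns with count vectors $(h,h-2,0)$ and $(h-2,h,0)$. Both lie in $\widehat S$, so Lemma 2 gives $\rho_{\mathcal A}(2h+1)\ge h$. □

**5. Arbitrary Side Polyhedra.** The representation (2) is proved in [7] for every polyhedron. In that generality, roundability no longer keeps the description small. The next result shows that the exponential cost can arise even when there is no closure to take. It is then the cost of reaching the nonnegative form required by [7, Corollary 1].

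PROPOSITION 3. Suppose that $\mathcal A$ contains $e^i$ and a vector $a$ with $a_i=-\beta<0$. For every $p\ge2$, there is a system over $\mathcal A$ in $n=(2\beta+1)p$ variables, with a polytope $P$ defined by $O(n)$ constraints, such that $X_{\rm ASC}$ is compact and

$$\rho(X_{\rm ASC})\ge\binom{p}{\lfloor p/2\rfloor}.$$

*Proof.* Put $k\triangleq\lfloor p/2\rfloor$. For each $\ell\in[p]$, introduce a block with $\beta$ copies of a variable $u_\ell\in[0,1]$, $\beta$ copies of a variable $v_\ell\in[0,1]$, and one variable $w_\ell=u_\ell+v_\ell$. These bounds and equations, together with the equations identifying the copies, define $P$.

Give $w_\ell$ the column $a$, and give all other variables the column $e^i$. Set $b_i=\beta(k-1)$, and choose the other entries of $b$ so large that their rows are redundant. The system becomes

$$\sum_{\ell=1}^p\big(|u_\ell|_0+|v_\ell|_0-|w_\ell|_0\big)\le k-1.$$

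It says that $u_\ell v_\ell>0$ in at most $k-1$ blocks. Hence $X_{\rm ASC}$ is compact.

For each $k$-element set $J\subseteq[p]$, let $x^J\in P\setminus X_{\rm ASC}$ have $(u_\ell,v_\ell)=(1,1)$ for $\ell\in J$ and $(0,0)$ otherwise. Given $J\ne J'$, choose $\ell\in J\setminus J'$ and $\ell'\in J'\setminus J$. In both of these blocks, change $(u,v)$ to $(1,0)$ in $x^J$ and to $(0,1)$ in $x^{J'}$. The two new points lie in $X_{\rm ASC}$, and the sum of their patterns dominates $|x^J|_0+|x^{J'}|_0$. Lemma 2 completes the proof. □

If all columns are nonnegative, one may take $\widetilde A=A$ for any $P$. Table 1 summarizes the resulting classification.

| Column set $\mathcal A$ | $P$ full | $P$ arbitrary |
|---|---|---|
| nonnegative | at most $m$ | at most $m$ |
| roundable, with a negative entry | at most $\binom{q+m}{m-1}$ | $2^{\Omega(n)}$ |
| not roundable | $2^{\gamma n+O(\log n)}$, with $\frac1m\le\gamma\le1-\frac1d$ | $2^{\Omega(n)}$ |

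TABLE 1. Worst-case number of rows in (2) for a fixed set $\mathcal A\subset\mathbb Z^m$ that contains the unit vectors and has $d$ elements, $q$ of them mixed.

REMARK 2. Example 3 shows that the gap $1/m$ is sharp for $m=2$. We have not determined the best gap for $m\ge3$. □

**6. One Equation with Growing Coefficients.** Every system (1) satisfies $\rho\le\binom{n}{\lfloor n/2\rfloor}\le2^n/\sqrt n$. Indeed, one may use the row $\sum_{j\in Z}z_j\le|Z|-1$ for each minimal set $Z\notin\widehat S$, and Sperner's theorem bounds the number of these sets. For fixed column sets and full polyhedra, Theorem 2 keeps $\rho$ exponentially below this bound. With coefficients of linear size, a single equation comes within a factor $4n$ of it.

THEOREM 4. For every sufficiently large $n$, there are distinct integers $\alpha_1,\dots,\alpha_n\in[2n,4n]$ and an integer $r$ such that, for every full polyhedron $P$,

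$$\rho\Big(\Big\{x\in P\ \Big|\ \sum_{j=1}^n\alpha_j|x_j|_0=r\Big\}\Big)\ \ge\ \frac{2^n}{4n^{3/2}}.$$

*Proof.* We take $\alpha_j\triangleq3n+\varepsilon_jj$, with signs $\varepsilon_j\in\{-1,1\}$ to be chosen. Call $\alpha(Z)\triangleq\sum_{j\in Z}\alpha_j$ the weight of $Z\subseteq[n]$. The $\alpha_j$ are distinct, and no set has weight $6n$. Indeed, one index weighs at most $4n$, two indices weigh $6n\pm i\pm j\ne6n$, and three or more weigh more than $6n$.

Call $Z$ *rich* if, for every integer $\delta$ with $1\le|\delta|\le3n/2$, the complement of $Z$ contains three disjoint pairs of weight $6n+\delta$.

*Step 1: for suitable signs, almost all sets are rich.* Choose the signs and $Z$ uniformly and independently, and fix $\delta$.

- If $|\delta|\le n/2$, then $[n]$ contains at least $n/2$ pairs with difference $|\delta|$. They form disjoint paths, so at least $n/4$ of them are pairwise disjoint.
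- If $n/2<|\delta|\le3n/2$, then $[n]$ contains at least $n/4-1$ pairs with sum $|\delta|$, and these are pairwise disjoint.

In either case, each of these disjoint pairs independently has probability $1/16$ of avoiding $Z$ and having weight $6n+\delta$. Fewer than three do so with probability $e^{-\Omega(n)}$. A union bound over $\delta$ and averaging give signs for which all but $o(2^n)$ sets are rich. Reversing all signs preserves richness, so we may also assume that $\sum_j\varepsilon_jj\le0$. Fix these signs.

*Step 2: many rich sets have the same weight.* For uniform $Z$, the variance $\sigma^2=\frac14\sum_j\alpha_j^2$ of $\alpha(Z)$ satisfies

$$n^3\le\sigma^2\le\tfrac14\Big(9n^3+\sum_jj^2\Big)=\big(\tfrac73+o(1)\big)n^3.$$

Since $\max_j\alpha_j=o(\sigma)$, the central limit theorem applies. The probability that $\alpha(Z)$ lies within $\sigma/10$ of its mean tends to $0.0796\ldots$. For large $n$, at least $0.079\cdot2^n$ rich sets therefore have their weights among at most $\sigma/5+1\le0.31\,n^{3/2}$ integers. So there is an integer $w$ such that the family $\mathcal H$ of rich sets of weight $w$ has $|\mathcal H|\ge2^n/(4n^{3/2})$.

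Put $r\triangleq w+6n$. Since no set has weight $6n$, no member of $\mathcal H$ lies in $\widehat S$.

*Step 3: an exchange between two members of $\mathcal H$.* Let $Z,Z'\in\mathcal H$ be distinct. Both differences $Z\setminus Z'$ and $Z'\setminus Z$ are nonempty, and they have equal weights. Choose $i\in Z\setminus Z'$ and $j\in Z'\setminus Z$ to minimize $|\alpha_i-\alpha_j|$. By symmetry, assume that $\alpha_i>\alpha_j$.

If $\alpha_i-\alpha_j\le3n/2$, put $J\triangleq\{j\}$. Otherwise $\alpha_i>7n/2$, and by minimality every index in $Z'\setminus Z$ weighs less than $5n/2$. As $\alpha(Z'\setminus Z)\ge\alpha_i$, there is a second index $l\in Z'\setminus Z$. Put $J\triangleq\{j,l\}$, so that $4n<\alpha(J)<5n$. In both cases, $\delta\triangleq\alpha_i-\alpha(J)$ satisfies $1\le|\delta|\le3n/2$.

Define

$$U\triangleq(Z\setminus\{i\})\cup J,\qquad U'\triangleq(Z'\setminus J)\cup\{i\}.$$

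Their weights are $w-\delta$ and $w+\delta$. Since $Z$ is rich and $|J|\le2$, some pair of weight $6n+\delta$ avoids $Z\cup J$. Adding it to $U$ gives a set of weight $r$, so $U\in\widehat S$. Likewise, some pair of weight $6n-\delta$ avoids $Z'\cup\{i\}$, so $U'\in\widehat S$. The patterns of $U$ and $U'$ have the same sum as those of $Z$ and $Z'$. Lemma 2 now gives $\rho\ge|\mathcal H|$. □
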